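# A Pythagorean Proof of the Regional Semi-Contraction Condition for Droop-Controlled Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract—** Peng, He, Ru, and Geng showed that a droop-controlled microgrid is semi-contracting on a convex domain under a blockwise test. The angle and voltage blocks of the symmetrized projected Jacobian must have margins $c_\theta,c_V>0$, the coupling block must have norm at most $\beta$, and $c_\theta c_V>\beta^2$ must hold. This paper gives a simpler proof with the same hypotheses and the same rate. The coupling term is orthogonal to the state perturbation with its voltage part negated, so the rate follows from Pythagoras' theorem and one application of the Cauchy–Schwarz inequality. No comparison matrix, Schur complement, or characteristic equation is used. For completeness, explicit margins are derived for reciprocal networks under stated sign conditions, and the tube estimate is recovered when the trajectory or the tube lies in the domain.

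## I. Introduction

Microgrids supplied by grid-forming converters operate under power references that keep changing. Contraction theory [1] suits this setting because it compares trajectories with one another, and semi-contraction [2] allows a common shift of the phase angles to be ignored. The main theorem of Peng *et al.* [3, Thm. 1] combines three bounds on Jacobian blocks into an explicit semi-contraction rate. How directly can that rate be obtained from the three bounds?

The matrix inequality behind the theorem is classical. Pham, Tabareau, and Slotine [4, Sec. 3] quote it as a standard fact and deduce the same rate for a small-gain interconnection. The proof in [3] replaces each block by a scalar bound and computes the largest eigenvalue of the resulting $2\times2$ matrix, in the manner of Ström's aggregation bound [5]. Kostrykin, Makarov, and Motovilov [6, Lem. 1.1] treat the operator version through the quadratic numerical range, which again consists of eigenvalues of $2\times2$ matrices. Li and Li [7], who prove a stronger result covering all eigenvalues, use a Schur complement and then solve a quadratic inequality. Each of these proofs first reduces the problem to a scalar quadratic one and then solves it.

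Neither stage is needed. The square root in the rate is the length of a sum of two orthogonal vectors, one carrying the difference of the margins and the other the coupling. This orthogonality is the vector form of a known fact: an off-diagonal block matrix anticommutes with $\operatorname{blkdiag}(I,-I)$. That fact is standard for supersymmetric Dirac operators [8, Ch. 5] and in subspace perturbation theory [9], and it is borrowed from there. Only its use to prove the present condition is offered as a contribution. Since the proof in [3] is already short, the saving is modest in length and lies mainly in the steps removed.

This paper provides the following.

1. A proof of [3, Thm. 1] at full strength. It consists of the expansion (4) and the argument in Section III-C, and it invokes no result from the references.
2. Direct derivations of the block margins for reciprocal networks with nonnegative worst-case synchronizing weights and nonpositive self-susceptances. One constant of [3] is corrected along the way.
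3. The tube estimate of [3, Thm. 2], under the explicit assumption that the trajectory or the tube lies in the domain.

Section II fixes the model, and Section III proves the main theorem. Section IV treats trajectories, Section V works out a two-bus example, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. $\mathbf 1$ is the all-one vector, and $\lambda_{\max}$ is the largest eigenvalue of a symmetric matrix.

## II. Preliminaries and Formulations

### A. System Model

The model is that of [3]. There are $N\ge2$ converter buses, joined by a network with edge set $\mathcal E$ and admittance matrix $Y=G+jB$. With $\theta_{ik}:=\theta_i-\theta_k$, the power injections are

$$
\begin{aligned}
P_i&=\sum_k V_iV_k(G_{ik}\cos\theta_{ik}+B_{ik}\sin\theta_{ik}),\\
Q_i&=\sum_k V_iV_k(G_{ik}\sin\theta_{ik}-B_{ik}\cos\theta_{ik}).
\end{aligned}
$$

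The droop laws are

$$
\begin{aligned}
\dot\theta_i&=\omega_{\rm nom}-m_{p,i}\big(P_i-P_i^{\rm ref}(t)\big),\\
\tau_{v,i}\dot V_i&=V_{{\rm nom},i}-V_i-n_{q,i}\big(Q_i-Q_i^{\rm ref}(t)\big),
\end{aligned}\tag{1}
$$

where $m_{p,i},\tau_{v,i}>0$ and $n_{q,i}\ge0$. The references are measurable and locally bounded. We write (1) as $\dot x=f(x,t)$ with $x=(\theta,V)$. Its Jacobian $J(x)$ does not depend on $t$, because the references enter additively.

### B. Admissible Domain

Throughout, $\mathcal D\subset\mathbb R^{2N}$ is a convex set on which

$$
0<\underline V\le V_i\le\overline V,\qquad |\theta_{ik}|\le\gamma_{\max}<\pi/2\quad\text{for }(i,k)\in\mathcal E. \tag{2}
$$

Compactness is not required.

### C. Seminorm and Matrix Measure

Let the rows of $R_\theta$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^N$. Set $R:=\operatorname{blkdiag}(R_\theta,I_N)$ and $\|x\|_R:=\|Rx\|$. Then $RR^\top=I$, and $\ker R$ is the line of uniform angle shifts.

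**Definition 1** (Semi-contraction [2]). For a $2N\times2N$ matrix $A$, let

$$
\|A\|_R:=\max\{\|Av\|_R:\ v\perp\ker R,\ \|v\|_R=1\},\qquad
\mu_R(A):=\lim_{h\to0^+}\frac{\|I+hA\|_R-1}{h}.
$$

System (1) is *semi-contracting on $\mathcal D$ with rate $c>0$* if $\mu_R(J(x))\le-c$ for all $x\in\mathcal D$.

## III. Contraction Analysis by Orthogonality

This section expresses the matrix measure through a quadratic form, records computable block bounds, and proves the main theorem.

### A. Projected Jacobian

Put $J_R:=RJR^\top$ and split its symmetric part into angle and voltage blocks:

$$
\mathcal S:=\tfrac12(J_R+J_R^\top)=
\begin{bmatrix}\mathcal S_{\theta\theta}&\mathcal S_{\theta V}\\ \mathcal S_{\theta V}^\top&\mathcal S_{VV}\end{bmatrix}. \tag{3}
$$

The vectors $v$ in Definition 1 are exactly the vectors $R^\top z$ with $\|z\|=1$. For these,

$$
\|(I+hJ)R^\top z\|_R^2=\|z+hJ_Rz\|^2=1+2h\,z^\top\mathcal Sz+O(h^2)
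$$

uniformly in $z$. Maximizing over $z$ and taking the square root gives the familiar formula (cf. [2, Thm. 6])

$$
\mu_R(J)=\max_{\|z\|=1}z^\top\mathcal Sz. \tag{4}
$$

### B. Blockwise Bounds

The main theorem assumes constants $c_\theta,c_V>0$ and $\beta\ge0$ such that

$$
\lambda_{\max}(\mathcal S_{\theta\theta})\le-c_\theta,\qquad
\lambda_{\max}(\mathcal S_{VV})\le-c_V,\qquad
\|\mathcal S_{\theta V}\|\le\beta\qquad\text{on }\mathcal D. \tag{5}
$$

The entries of $J$ are bounded under (2), so $\beta:=\sup_{\mathcal D}\|\mathcal S_{\theta V}\|$ is finite. The next two lemmas, which correspond to [3, Lems. 1 and 2], supply the other two constants. They are proved in Appendix B and are not used in the proof of the theorem.

**Lemma 1** (Angle Margin). *Suppose that $Y=Y^\top$ and that, for all $i\ne k$,*

$$
\underline w_{ik}:=\tfrac12\underline V^2\big((m_{p,i}+m_{p,k})B_{ik}\cos\gamma_{\max}-|m_{p,i}-m_{p,k}|\,|G_{ik}|\sin\gamma_{\max}\big)\ge0 .
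$$

*Let $\lambda_2$ be the algebraic connectivity of the graph with these weights. Let $\delta_\theta$ be the supremum over $\mathcal D$ of the largest row sum of $\frac12(J_{\theta\theta}+J_{\theta\theta}^\top)$. Then $\lambda_{\max}(\mathcal S_{\theta\theta})\le\delta_\theta-\lambda_2$ on $\mathcal D$.*

**Lemma 2** (Voltage Margin). *Suppose that $Y=Y^\top$ and $B_{ii}\le0$ for all $i$. Put $a_i:=n_{q,i}/\tau_{v,i}$, $\eta_{ik}:=\max_{|\varphi|\le\gamma_{\max}}|B_{ik}\cos\varphi-G_{ik}\sin\varphi|$, and*

$$
\bar c_i:=-\frac1{\tau_{v,i}}+2a_iB_{ii}\underline V+a_i\overline V\sum_{k\ne i}\eta_{ik},\qquad
\bar r_i:=\frac{\overline V}2\sum_{k\ne i}(a_i+a_k)\eta_{ik}.
$$

*Then $\lambda_{\max}(\mathcal S_{VV})\le\max_i(\bar c_i+\bar r_i)$ on $\mathcal D$.*

Thus $c_\theta=\lambda_2-\delta_\theta$ and $c_V=-\max_i(\bar c_i+\bar r_i)$ may be used in (5) whenever they are positive. The factor $\overline V$ in $\bar c_i$ is missing from [3], and Section V shows that it is needed.

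### C. Contraction Condition

**Theorem 1** (Regional Semi-Contraction [3, Thm. 1]). *Let (5) hold with $c_\theta,c_V>0$ and $c_\theta c_V>\beta^2$. Then $\mu_R(J(x))\le-c$ for all $x\in\mathcal D$, where*

$$
c:=\tfrac12\Big(c_\theta+c_V-\sqrt{(c_\theta-c_V)^2+4\beta^2}\Big)>0 .
$$

*That is, system (1) is semi-contracting on $\mathcal D$ with rate $c$.*

*Proof.* For a unit vector $z=(z_\theta,z_V)$, set

$$
\bar z:=(z_\theta,\,-z_V),\qquad y:=(\mathcal S_{\theta V}z_V,\ \mathcal S_{\theta V}^\top z_\theta).
$$

Then $\|\bar z\|=1$, $\|y\|\le\beta$, and $\bar z^\top y=z_\theta^\top\mathcal S_{\theta V}z_V-z_V^\top\mathcal S_{\theta V}^\top z_\theta=0$. Write $c_\theta=\sigma-\kappa$ and $c_V=\sigma+\kappa$. By (5), Cauchy–Schwarz, and Pythagoras,

$$
z^\top\mathcal Sz\ \le\ -\sigma+z^\top(\kappa\bar z+y)\ \le\ -\sigma+\sqrt{\kappa^2+\beta^2}\ =\ -c. \tag{6}
$$

Hence $\mu_R(J)\le-c$ by (4). Finally, $c>0$ because $\sigma>0$ and $\sigma^2-\kappa^2=c_\theta c_V>\beta^2$. ∎

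The middle expression in (6) equals $-c_\theta\|z_\theta\|^2-c_V\|z_V\|^2+2z_\theta^\top\mathcal S_{\theta V}z_V$, so the first step is just the two diagonal bounds. The estimate also explains the rate. It is the mean margin $\sigma$ minus the hypotenuse of a right triangle whose legs are the imbalance $|\kappa|$ and the coupling $\beta$. Positivity of the margins, which in [3] comes from the preceding lemmas, is used only to show $c>0$.

*Remark 1.* Table I compares the arguments. Its third row is the customary use of Young's inequality to shorten the first. That version is also brief, but it can only confirm a value of $c$ found beforehand, and it needs a check that $c_\theta-c$ and $c_V-c$ are nonnegative with product $\beta^2$. Estimate (6) produces the value directly.

**Table I. Routes from the block bounds to the rate**

| Argument | Intermediate problem | Source of the square root |
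|---|---|---|
| Comparison matrix [3] | Rayleigh quotient of a $2\times2$ matrix | Characteristic equation |
| Schur complement [7] | Block elimination and inertia | Quadratic inequality |
| Completing a square | Scalar form with shifted margins | Smaller root of $(c_\theta-c)(c_V-c)=\beta^2$ |
| This paper | None | Length of $\kappa\bar z+y$ |

## IV. Trajectory Certificates

This section checks that (6) supports the tube estimate of [3]. The arguments are standard.

Only angle differences enter (1), so $J$ vanishes on $\ker R$ and $RJ=J_RR$. Integrating $J$ along a segment in $\mathcal D$ and applying (4) shows that semi-contraction with rate $c$ implies

$$
\big(R(x-x')\big)^\top R\big(f(x,t)-f(x',t)\big)\le-c\,\|x-x'\|_R^2,\qquad x,x'\in\mathcal D. \tag{7}
$$

**Theorem 2** (Tube Estimate; cf. [3, Thm. 2]). *Let (1) be semi-contracting on $\mathcal D$ with rate $c$. Let $x$ be a solution on $[0,T]$, and let $x_c:[0,T]\to\mathcal D$ be absolutely continuous. Put $r:=\|f(x_c,t)-\dot x_c\|_R$, and let $\dot\rho=-c\rho+r$ with $\rho(0)\ge\|x(0)-x_c(0)\|_R$. Assume one of the following.*

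*(a) $x(t)\in\mathcal D$ for all $t\in[0,T]$.*

*(b) $\mathcal T(t):=\{\xi:\|\xi-x_c(t)\|_R\le\rho(t)\}\subseteq\mathcal D$ for all $t\in[0,T]$.*

*Then $x(t)\in\mathcal T(t)$ for all $t\in[0,T]$.*

*Proof.* Let $s:=\|x-x_c\|_R$, which is absolutely continuous. If the claim fails, there are $t_0<t_1$ with $s(t_0)=\rho(t_0)$ and $s>\rho\ge0$ on $(t_0,t_1]$. With the unit vector $\nu:=R(x-x_c)/s$, almost everywhere on this interval

$$
\dot s\le\nu^\top R\big(f(x,t)-f(x_c,t)\big)+r.
$$

Let $K\ge0$ bound $\|J_R\|$ on the compact union of the segments joining $x(t)$ to $x_c(t)$, $t\in[0,T]$.

Under (a), inequality (7) gives $\dot s\le-cs+r\le\dot\rho$.

Under (b), the point $\hat x:=x_c+(\rho/s)(x-x_c)$ lies in $\mathcal T(t)\subseteq\mathcal D$. Apply (7) between $x_c$ and $\hat x$, and the bound $K$ between $\hat x$ and $x$. This gives $\dot s\le-c\rho+K(s-\rho)+r=\dot\rho+K(s-\rho)$.

In both cases $e^{-Kt}(s-\rho)$ is nonincreasing on $[t_0,t_1]$. It vanishes at $t_0$ and is positive at $t_1$, a contradiction. ∎

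Assumption (a) is used implicitly in the proof in [3]. Taking $x_c$ to be a second solution gives $r=0$. Hence two solutions that remain in $\mathcal D$ satisfy $\|x(t)-x_c(t)\|_R\le e^{-ct}\|x(0)-x_c(0)\|_R$.

## V. Case Study

Consider two identical converters with $m_{p,i}=\tau_{v,i}=1$ and $n_{q,i}=n$. Let $Y=(g-j)L$, where $g\ge0$ and $L=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$. At a state with $\theta_1=\theta_2$ and $V_1=V_2=v$,

$$
J=\begin{bmatrix}-v^2L&-gvL\\ ngv^2L&-I-nvL\end{bmatrix}.
$$

### A. Attainment of the Rate

Take $n=0$, $v=1$, and $g<\sqrt2$, and let $\mathcal D$ consist of this state alone. Then $\mathcal S_{\theta\theta}=-2$, $\mathcal S_{VV}=-I$, and $\mathcal S_{\theta V}=-gR_\theta$, so (5) holds with $(c_\theta,c_V,\beta)=(2,1,g)$. The eigenvalues of $\mathcal S$ are $-1$ and $\frac12(-3\pm\sqrt{1+4g^2})$. Therefore $\mu_R(J)=-c$, and the bound of Theorem 1 is attained.

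### B. The Voltage Constant

Take $g=0$, $n=1$, and $[\underline V,\overline V]=[1.04,1.05]$, with $v$ in this interval. Then $\mathcal S_{VV}=-I-vL$ has largest eigenvalue $-1$, so no margin can exceed $1$. The constants printed in [3] give $c_V=2\underline V-\overline V=1.03$, whereas Lemma 2 gives the valid value $0.98$. This correction does not affect Theorem 1, which takes (5) as a hypothesis.

## VI. Conclusion

The regional semi-contraction condition of Peng *et al.* follows from one orthogonality relation, with its hypotheses and rate unchanged. The relation turns the block bounds into the rate in the single estimate (6), without an auxiliary eigenvalue problem.

## Appendix A: Entries of the Diagonal Jacobian Blocks

For $i\ne k$, let $b_{ik}:=B_{ik}\cos\theta_{ik}-G_{ik}\sin\theta_{ik}$. Differentiating (1) gives

$$
[J_{\theta\theta}]_{ik}=m_{p,i}V_iV_kb_{ik},\qquad
[J_{\theta\theta}]_{ii}=-\sum_{k\ne i}[J_{\theta\theta}]_{ik},
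$$

$$
[J_{VV}]_{ik}=a_iV_ib_{ik},\qquad
[J_{VV}]_{ii}=-\frac1{\tau_{v,i}}+2a_iB_{ii}V_i+a_i\sum_{k\ne i}V_kb_{ik}.
$$

## Appendix B: Proofs of the Margin Estimates

### A. Proof of Lemma 1

Let $A:=\frac12(J_{\theta\theta}+J_{\theta\theta}^\top)$. For $i\ne k$,

$$
A_{ik}=\tfrac12V_iV_k\big((m_{p,i}+m_{p,k})B_{ik}\cos\theta_{ik}-(m_{p,i}-m_{p,k})G_{ik}\sin\theta_{ik}\big).
$$

The assumption $\underline w_{ik}\ge0$ forces $B_{ik}\ge0$, and (2) then gives $A_{ik}\ge\underline w_{ik}$.

For a unit vector $z_\theta$, the vector $\xi:=R_\theta^\top z_\theta$ has unit length and is orthogonal to $\mathbf 1$. Expanding the squares verifies the usual Laplacian identity

$$
z_\theta^\top\mathcal S_{\theta\theta}z_\theta=\xi^\top A\xi=\sum_i(A\mathbf 1)_i\,\xi_i^2-\sum_{i<k}A_{ik}(\xi_i-\xi_k)^2.
$$

The first sum is at most $\delta_\theta$. The second is at least $\sum_{i<k}\underline w_{ik}(\xi_i-\xi_k)^2$, whose minimum over unit vectors $\xi\perp\mathbf 1$ is $\lambda_2$. ∎

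### B. Proof of Lemma 2

On $\mathcal D$ we have $|b_{ik}|\le\eta_{ik}=\eta_{ki}$. Appendix A and $B_{ii}\le0$ then give $[\mathcal S_{VV}]_{ii}\le\bar c_i$ and $\sum_{k\ne i}|[\mathcal S_{VV}]_{ik}|\le\bar r_i$. Since $\mathcal S_{VV}$ is symmetric and $2|u_iu_k|\le u_i^2+u_k^2$, every $u\in\mathbb R^N$ satisfies

$$
u^\top\mathcal S_{VV}u\le\sum_i(\bar c_i+\bar r_i)\,u_i^2\le\max_i(\bar c_i+\bar r_i)\,\|u\|^2.
$$

This is the quadratic-form version of the Gershgorin estimate used in [3]. ∎

## References

[1] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, no. 6, pp. 683–696, 1998.

[2] S. Jafarpour, P. Cisneros-Velarde, and F. Bullo, "Weak and semi-contraction for network systems and diffusively coupled oscillators," *IEEE Trans. Autom. Control*, vol. 67, no. 3, pp. 1285–1300, 2022.

[3] S. Peng, X. He, X. Ru, and H. Geng, "Equilibrium-free contraction stability analysis for grid-forming converter-based microgrids," arXiv:2605.22171, 2026.

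[4] Q.-C. Pham, N. Tabareau, and J.-J. Slotine, "A contraction theory approach to stochastic incremental stability," *IEEE Trans. Autom. Control*, vol. 54, no. 4, pp. 816–820, 2009. Section numbers refer to arXiv:0704.0926.

[5] T. Ström, "On logarithmic norms," *SIAM J. Numer. Anal.*, vol. 12, no. 5, pp. 741–753, 1975.

[6] V. Kostrykin, K. A. Makarov, and A. K. Motovilov, "Perturbation of spectra and spectral subspaces," *Trans. Amer. Math. Soc.*, vol. 359, pp. 77–89, 2007; arXiv:math/0306025.

[7] C.-K. Li and R.-C. Li, "A note on eigenvalues of perturbed Hermitian matrices," *Linear Algebra Appl.*, vol. 395, pp. 183–190, 2005; corrected version, arXiv:2508.08203.

[8] B. Thaller, *The Dirac Equation*. Berlin: Springer, 1992.

[9] A. K. Motovilov and A. V. Selin, "Some sharp norm estimates in the subspace perturbation problem," *Integral Equations Operator Theory*, vol. 56, pp. 511–542, 2006; arXiv:math/0409558.
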